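\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf Sharp Conditions for Convergence of Pairwise Variations}

\vspace{10pt}

{\Large \bf Independent of the Number of Vertices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's method of pairwise variations minimizes a smooth function on a polytope by
moving weight between two vertices. At stage $l$ a move requires a source weight
of at least $\varepsilon_l$ and a gap of at least $\delta_l$. We find all the
tolerances for which its convergence on convex problems is uniform in the number $n$
of vertices. With the Armijo rule, the necessary and sufficient condition is
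$\liminf\varepsilon_l/\delta_l=0$. With exact one-dimensional minimization, it is
$\sum_l\delta_l^2(1/\varepsilon_l-1/\varepsilon_{l-1})=\infty$.
The conditions differ because backtracking from the whole source weight never
leaves a small remainder. This property also shows that the usual pairwise
Frank--Wolfe method with the Armijo rule has the rate $O(1/k)$ independently of $n$
and, for strongly convex functions, contracts the error at every step, swap steps
included. The known estimates for that method contain the factor $3n!+1$.

{\bf Key words:} Polyhedral constraints; pairwise variations; tolerances;
Armijo rule; swap steps; complexity estimates.
\end{abstract}

\section{Introduction}\label{s1}

Let $D\subset\mathbb{R}^m$ be a polytope with vertices $z^i$,
$i\in I=\{1,\ldots,n\}$, and let $f$ be a smooth function on $D$. We deal with the problem
\begin{equation}\label{eq:1.1}
\min_{x\in D}\to f(x),
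\end{equation}
and write $f^*$ for its optimal value and $\Phi(x)=f(x)-f^*$ for the error at $x$.

The conditional gradient method \cite{FW56} builds an approximate solution of
(\ref{eq:1.1}) from a few vertices. Its rate of convergence does not depend on $n$,
which matters because $n$ is often exponential in $m$; see \cite{Jag13}.
Pairwise methods change the weights of only two vertices at each step. They perform
well in practice, but a step cannot exceed the weight of its source, and this weight
may be very small. As a result, the known rates of the pairwise Frank--Wolfe method
contain the factor $3n!+1$; see \cite{LJ15,PNAJ20,GSH26}.

Konnov \cite{Kon17} proposed the method of pairwise variations with tolerances (PVM).
At stage $l$ it takes any pair of vertices whose source has weight at least
$\varepsilon_l$ and whose gap in the linearized function is at least $\delta_l$.
The first test excludes short steps, but it also freezes the small weights, whose sum
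may be large. For each fixed problem, the convergence theorem in \cite{Kon17} allows
arbitrary tolerances decreasing to zero. The complexity estimate given there, for a
fixed step version with $\varepsilon_l=\delta_l$, has the order $n^2/\alpha$ for
accuracy $\alpha$.

In this paper we ask which tolerances make the convergence of (PVM) independent of $n$.
We give a complete answer for both linesearches mentioned in \cite{Kon17}, applied on
the whole source weight. For instance, if $\varepsilon_l=\delta_l^{\,p}$, the condition is
$p>1$ for the Armijo rule and $p\geq2$ for exact minimization, however fast or slowly
$\delta_l$ decreases. Thus the inexact linesearch is the more reliable one, and the
choice $\varepsilon_l=\delta_l$ fails for both. The argument for the Armijo rule also
removes the factor $3n!+1$ from the rates of the pairwise Frank--Wolfe method, with no
change in its directions. The comparison with earlier results is deferred to
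Section \ref{s6}.

Section \ref{s2} contains the properties of the two linesearches. In Section \ref{s3}
we obtain the complexity estimates. Sections \ref{s4} and \ref{s5} are devoted to the
two criteria.

\section{Preliminary properties}\label{s2}

Throughout the paper, $f'$ is Lipschitz continuous on $D$ with constant $L$, $B$ is the
diameter of $D$, and $C$ is a positive number with $LB^2\leq C$.
A weight vector $u\geq0$, $\sum_iu_i=1$, represents the point $x=\sum_iu_iz^i$. Set
$$
I_+(u)=\{i\in I \mid u_i>0\},\qquad
G(u)=\max_{i\in I_+(u),\ j\in I}\langle f'(x),z^i-z^j\rangle .
$$
The value $G(u)$ majorizes the usual gap $\max_{y\in D}\langle f'(x),x-y\rangle$, so it
measures stationarity. If $f$ is convex, then
\begin{equation}\label{eq:2.1}
\Phi(x)\leq\max_{j\in I}\sum_{i\in I}u_i\langle f'(x),z^i-z^j\rangle\leq G(u).
\end{equation}
For linear rates we shall suppose that, for some $\mu>0$ and all weight vectors,
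\begin{equation}\label{eq:2.2}
\Phi(x)\leq G(u)^2/(2\mu).
\end{equation}
If $f$ is strongly convex with constant $\mu_f$, then (\ref{eq:2.2}) holds with
$\mu=\mu_f\pi_D^2$, where $\pi_D>0$ is the pyramidal width of $D$; see \cite{LJ15} and
\cite[Lemma 3.3]{TTP21}.

Take indices $i,j$ such that $u_i>0$ and the {\em gap}
$g=\langle f'(x),z^i-z^j\rangle$ is positive. A {\em variation} with step
$\lambda\in(0,u_i]$ subtracts $\lambda$ from $u_i$ and adds it to $u_j$. It moves $x$ to
$x+\lambda d$, where $d=z^j-z^i$, and the Lipschitz condition gives
\begin{equation}\label{eq:2.3}
f(x+\lambda d)\leq f(x)-\lambda g+C\lambda^2/2 .
\end{equation}
We consider two step-size rules.

\medskip\noindent
{\bf Rule (A).} Given $\beta,\theta\in(0,1)$, take the first of the numbers
$\lambda=u_i,\theta u_i,\theta^2u_i,\ldots$ such that
$f(x+\lambda d)\leq f(x)-\beta\lambda g$.

\noindent
{\bf Rule (E).} Take a minimizer $\lambda$ of $f(x+\lambda d)$ on $[0,u_i]$.
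\medskip

For rule (A), set
$$
K=\frac{C}{2(1-\beta)},\qquad \kappa=\frac{\min\{\theta,1-\theta\}}{K}.
$$
By (\ref{eq:2.3}), each trial step $\lambda\leq g/K$ is accepted. It is standard to
deduce from this that a shortened step cannot be too small. We observe that the weight
left behind cannot be too small either, so that the bound passes to all later steps.

\begin{lemma}\label{lm:2.1}
Let $u^0$ be concentrated at one vertex, and let $u^{k+1}$ be obtained from $u^k$ by
an arbitrary variation with gap $g_k$ and step $\lambda_k$ given by rule (A). Set
$$
\omega_k=\min\{1,\kappa g_0,\ldots,\kappa g_k\}.
$$
Then $\lambda_k\geq\omega_k$, all the positive components of $u^{k+1}$ are at least
$\omega_k$, and the corresponding points satisfy
\begin{equation}\label{eq:2.4}
f(x^{k+1})\leq f(x^k)-\beta\omega_kg_k .
\end{equation}
\end{lemma}
{\bf Proof.} Put $\omega_{-1}=1$ and suppose by induction that the positive components
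of $u^k$ are at least $\omega_{k-1}\geq\omega_k$. Let $i$ be the source.
If $\lambda_k=u^k_i$, then $\lambda_k\geq\omega_k$ and $u^{k+1}_i=0$. Otherwise the
trial step $\lambda_k/\theta$ was rejected, hence
$u^k_i\geq\lambda_k/\theta>g_k/K$. It follows that
$$
\lambda_k>\theta g_k/K\geq\omega_k,\qquad
u^{k+1}_i\geq\lambda_k/\theta-\lambda_k>(1-\theta)g_k/K\geq\omega_k .
$$
In both cases the new weight of the target is at least $\lambda_k$, and the other
weights do not change. Inequality (\ref{eq:2.4}) follows from the test in rule (A). \QED

Rule (E) can leave an arbitrarily small remainder. For this rule we can only bound the
decrease that accompanies an enlargement of the support.

\begin{lemma}\label{lm:2.2}
If a variation with gap $g$ and rule (E) increases $|I_+(u)|$, then it decreases $f$ by
at least $g^2/(2C)$.
\end{lemma}
{\bf Proof.} Here $0<\lambda<u_i$, so $\langle f'(x+\lambda d),d\rangle=0$ and
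$g\leq C\lambda$. Thus the step $g/C$ is feasible, and it remains to substitute it in
(\ref{eq:2.3}). \QED

\section{Method and its complexity}\label{s3}

We take the version of the method with explicit weights from \cite[Section 5]{Kon17}
and start it at a vertex. The tolerances $\{\delta_l\}$ and $\{\varepsilon_l\}$,
$l\geq0$, are positive, non-increasing and tend to zero, and $\varepsilon_0<1$.

\medskip\noindent
{\bf Method (PVM).}\\
{\em Initialization:} Give weight one to a vertex $w^0$ and set $l:=1$.\\
{\em Step 1:} Call a pair $(i,j)$ admissible at the current $u$ and $x$ if
$$
u_i\geq\varepsilon_l,\qquad \langle f'(x),z^i-z^j\rangle\geq\delta_l .
$$
If there is no such pair, finish stage $l$: set $w^l:=x$, $v^l:=u$, $l:=l+1$, and repeat
Step 1.\\
{\em Step 2:} Make the variation for any admissible pair and return to Step 1.
\medskip

Each stage is finite. Indeed, by (\ref{eq:2.4}) and (\ref{eq:2.3}), a variation at stage
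$l$ decreases $f$ by at least $\beta\delta_l\min\{1,\kappa\delta_l\}$ under rule (A), and
by at least $\delta_l\min\{\varepsilon_l,\delta_l/C\}/2$ under rule (E).
In the rest of this section we use rule (A).

\begin{proposition}\label{pro:3.1}
Set $\gamma_l=\min\{1,\kappa\delta_l\}$. For each $l\geq1$:

(i) stages $1,\ldots,l$ contain at most $\Phi(w^0)/(\beta\gamma_l\delta_l)$ variations,
and $|I_+(v^l)|\leq1/\gamma_l$;

(ii) if $\varepsilon_l\leq\kappa\delta_l$, then at stage $l$ the test
$u_i\geq\varepsilon_l$ is equivalent to $u_i>0$, and $G(v^l)<\delta_l$.
\end{proposition}
{\bf Proof.} All the gaps used up to the end of stage $l$ are at least $\delta_l$.
By Lemma \ref{lm:2.1}, all the steps and positive weights are at least $\gamma_l$,
which gives (i). In case (ii) we have $\varepsilon_l\leq\gamma_l$, so each positive
weight passes the test. The stage can therefore finish only if $G(u)<\delta_l$. \QED

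Denote by $N(\alpha)$ the total number of variations made from points with error
greater than $\alpha>0$.

\begin{theorem}\label{thm:3.1}
Let $f$ be convex and $\delta_l=\nu^l\delta_0$, $\nu\in(0,1)$. Suppose that
$\varepsilon_l\leq\kappa\delta_l\leq1$ for all $l\geq p$, where $p\geq1$. Then (PVM) with
rule (A) and any choice of admissible pairs has the estimate
$$
N(\alpha)\leq\frac{\Phi(w^0)}{\beta\kappa\delta_p^2}
+\frac{1}{\beta\kappa\nu^2(1-\nu)\alpha}.
$$
If (\ref{eq:2.2}) holds, then each stage $l>p$ contains at most
$1/(2\beta\kappa\mu\nu^2)$ variations and $\Phi(w^l)\leq\nu^{2l}\delta_0^2/(2\mu)$.
\end{theorem}
{\bf Proof.} The first term bounds the work at stages $1,\ldots,p$. For $l>p$,
Proposition \ref{pro:3.1} and (\ref{eq:2.1}) give $\Phi(w^{l-1})\leq\delta_{l-1}$.
Hence the number of variations at stage $l$ is at most
$$
\Phi(w^{l-1})/(\beta\kappa\delta_l^2)\leq1/(\beta\kappa\nu\delta_l).
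$$
Let $q\geq p$ be the first index with $\delta_q\leq\alpha$, so that
$\Phi(w^q)\leq\alpha$. If $q>p$, then $\delta_q>\nu\alpha$, and summation over
$p<l\leq q$ gives the second term. Under (\ref{eq:2.2}) we use instead
$\Phi(w^l)\leq\delta_l^2/(2\mu)$ for $l\geq p$. \QED

If $\varepsilon_l/\delta_l\to0$, a suitable $p$ exists and depends on the problem only
through $C$.

Lemma \ref{lm:2.1} applies equally to the pairwise Frank--Wolfe method, which is called
(MDM) in \cite{Kon17}. It has no tolerances, always takes a pair with $g_k=G(u^k)$, and
stops if this value is zero.

\begin{theorem}\label{thm:3.2}
Let the pairwise Frank--Wolfe method start at a vertex and use rule (A).

(i) For any $f$, convex or not, and $0<\alpha\leq1/\kappa$, the first index $k$ with
$G(u^k)\leq\alpha$ exists and satisfies
$$
k\leq\Phi(x^0)/(\beta\kappa\alpha^2),\qquad |I_+(u^k)|\leq1/(\kappa\alpha).
$$

(ii) If $f$ is convex, then $\Phi(x^k)\leq1/(\beta\kappa k)$ for $k\geq1$.

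(iii) If $f$ is convex and (\ref{eq:2.2}) holds, then at every iteration
$$
\Phi(x^{k+1})\leq\left(1-\beta\min\{1,2\kappa\mu\}\right)\Phi(x^k).
$$
\end{theorem}
{\bf Proof.} While all the gaps exceed $\alpha$, we have $\omega_k\geq\kappa\alpha$.
Thus (i) follows from Lemma \ref{lm:2.1}.

Let $f$ be convex and write $\Phi_k=\Phi(x^k)$. These numbers decrease, hence
$g_s\geq\Phi_k$ for all $s\leq k$. If $\lambda_0=1$, then (\ref{eq:2.3}) gives
$\Phi_1\leq\Phi_0-g_0+C/2\leq K$. Otherwise the unit step was rejected and
$\Phi_1\leq g_0<K$. For $k\geq1$ we therefore have $\kappa\Phi_k\leq1$ and
$\omega_k\geq\kappa\Phi_k$, so (\ref{eq:2.4}) yields
$$
\Phi_{k+1}\leq\Phi_k-\beta\kappa\Phi_k^2 .
$$
Consequently $1/\Phi_{k+1}\geq1/\Phi_k+\beta\kappa$ while the errors are positive.
Since $1/\Phi_1\geq1/K\geq\beta\kappa$, we obtain (ii).

Under (\ref{eq:2.2}) we also have $g_s\geq\sqrt{2\mu\Phi_k}$ for $s\leq k$. Hence
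$\omega_kg_k\geq\min\{1,2\kappa\mu\}\Phi_k$, and (\ref{eq:2.4}) gives (iii). \QED

\section{Uniform convergence in the Armijo case}\label{s4}

Let ${\cal P}(C,W)$ be the class of all convex problems (\ref{eq:1.1}), with arbitrary
$m$ and $n$, such that $LB^2\leq C$ and
$$
\langle f'(x),z^i-z^j\rangle\leq W\quad\mbox{for all } x\in D,\ i,j\in I .
$$
In this class $\Phi\leq W$ on $D$. Fix the tolerances and the step-size rule. Denote by
${\cal E}_l(C,W)$ the supremum of $\Phi(w^l)$ over the class, the starting vertices, and
the choices of admissible pairs. It is non-increasing in $l$. We say that (PVM)
{\em converges uniformly} if
$$
\lim_{l\to\infty}{\cal E}_l(C,W)=0\quad\mbox{for all } C,W>0 .
$$
Separating the weights below $\varepsilon_l$ in (\ref{eq:2.1}), as in
\cite[Proposition 4.1]{Kon17}, we get
\begin{equation}\label{eq:4.1}
\Phi(w^l)\leq\delta_l+W\varepsilon_l|I_+(v^l)| .
\end{equation}
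For $t>0$, let $l(t)=\min\{l\geq1\mid\varepsilon_l\leq t\}$. This is the first stage at
which a vertex of weight $t$ can serve as a source.

All our lower bounds come from projection problems. Let $D$ be a standard simplex, so
that $x=u$, and let
\begin{equation}\label{eq:4.2}
f(u)=\frac C4\|u\|^2-\sum_ih_iu_i .
\end{equation}
We call $h_i$ the {\em depth} of vertex $i$. Here $LB^2=C$, relation (\ref{eq:2.3}) is an
equality, and the gap of a pair $(i,j)$ is
\begin{equation}\label{eq:4.3}
g=h_j-h_i+C(u_i-u_j)/2 .
\end{equation}
Thus rule (A) accepts a trial step exactly when $\lambda\leq g/K$, and rule (E) gives
$\lambda=\min\{u_i,g/C\}$. Put $K=C$ in the case of rule (E). Then, under either rule,
the whole weight $u_i$ is moved if and only if $g\geq Ku_i$.

The depth of a vertex has no effect on variations that do not involve it, so we may
choose it when the vertex is first used. In particular, a variation from $i$ to a new
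vertex $j$ has a prescribed gap $g$ if
\begin{equation}\label{eq:4.4}
h_j=h_i+g-Cu_i/2 .
\end{equation}

A {\em scenario of depth $H$} uses finitely many vertices with depths in $[0,H]$, starts
with unit weight at one of them, and consists of finitely many stages $l=1,2,\ldots$.
Stage $l$ is a finite list of operations of two kinds:

(a) a variation for (\ref{eq:4.2}) that is admissible at stage $l$;

(b) discarding the whole weight of a vertex with $u_i\geq\varepsilon_l$.

\noindent
We require that all the remaining weights be less than $\varepsilon_l$ at the end of
stage $l$.

\begin{lemma}\label{lm:4.1}
Set $R=\delta_1+K+C+2$ and $W=H+R+C/2$. Each scenario of depth $H$ is realized by the
first stages of a run of (PVM) on a problem from ${\cal P}(C,W)$ with one additional
vertex. The error is at least one as long as the total discarded weight is at most $1/2$.
\end{lemma}
{\bf Proof.} Add a vertex $z^0$ of depth $H+R$. By (\ref{eq:4.3}), all the gaps are at
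most $W$. For $i\neq0$, the gap of $(i,0)$ is at least
$R-C/2\geq\max\{\delta_1,K\}$. Hence operation (b) is realized by an admissible
variation that moves the whole weight to $z^0$. The gaps of the pairs $(0,i)$ are
negative, so no pair is admissible at the end of a stage of the scenario. Finally, if
$u_0\leq1/2$, then
$$
\Phi(u)\geq f(u)-f(z^0)\geq R(1-u_0)-C/4\geq1 .
$$
\QED

In the rest of this section we use rule (A).

\begin{lemma}\label{lm:4.2}
Suppose that $Kt>\delta_{l(t)}$ for all numbers $t=\theta^a(1-\theta)^b$ with integers
$a,b\geq0$. Then there is $W$ such that ${\cal E}_l(C,W)\geq1$ for all $l$.
\end{lemma}
{\bf Proof.} Start at a vertex of depth zero. At stage $l$, while some vertex $i$ has
weight $t\geq\varepsilon_l$, we split this weight into $\theta t$ and $(1-\theta)t$.
The stage is finite, since both parts are at most $\max\{\theta,1-\theta\}t$.

Let us check that such a split is an admissible variation. If $l>1$, all the weights at
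stage $l$ are below $\varepsilon_{l-1}$. Hence $l(t)=l$ in all cases, and
$$
g=\max\{\delta_l,\ \theta Kt,\ Ct/2\}<Kt .
$$
Introduce a new vertex $j$ by (\ref{eq:4.4}). The pair $(i,j)$ is admissible, the step
$t$ is rejected, and the step $\theta t$ is accepted.

We have $h_i\leq h_j\leq h_i+Kt$. With $H=K/(1-\theta)$ this gives
$h_j+H\theta t\leq h_i+Ht$. By induction, $h_s\geq0$ and $h_s+Hu_s\leq H$ for all the
vertices $s$. We obtain scenarios of depth $H$ with any number of stages and no discarded
weight, and Lemma \ref{lm:4.1} applies. \QED

\begin{theorem}\label{thm:4.1}
For (PVM) with rule (A) the following assertions hold.

(i) If $\varepsilon_l\leq\kappa\delta_l$ for infinitely many $l$, then
${\cal E}_l(C,W)\to0$ for each $W$.

(ii) If $\varepsilon_l>\delta_l/K$ for all $l\geq1$, then there is $W$ such that
${\cal E}_l(C,W)\geq1$ for all $l$.

(iii) The method converges uniformly if and only if
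$$
\liminf_{l\to\infty}\varepsilon_l/\delta_l=0 .
$$
\end{theorem}
{\bf Proof.} By Proposition \ref{pro:3.1}, ${\cal E}_l(C,W)\leq\delta_l$ whenever
$\varepsilon_l\leq\kappa\delta_l$. Monotonicity then gives (i). In case (ii),
$Kt\geq K\varepsilon_{l(t)}>\delta_{l(t)}$ for all $t>0$, and we use Lemma \ref{lm:4.2}.
If the lower limit in (iii) is zero, then (i) applies for every $C$. Otherwise
$\inf_l\varepsilon_l/\delta_l>0$, and (ii) applies for large $C$. \QED

For $\theta=1/2$ the constant $\kappa$ in (i) cannot be increased, and immediately above
it the complexity can be quadratic in $n$. Indeed, the ratio $\varepsilon_l/\delta_l$ in
the next assertion can be any number greater than $1/(2K)=\kappa$.

\begin{proposition}\label{pro:4.1}
Let $\theta=1/2$, $\varepsilon_l=2^{-l}\varepsilon_0$ and $\delta_l=2^{-l}\delta_0$, where
$1/2<\varepsilon_0<1$ and $0<\delta_0<K$. Then there is $W$ such that
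${\cal E}_l(C,W)\geq1$ for all $l$. Moreover, for each fixed $\alpha\in(0,1)$, all the
runs in ${\cal P}(C,W)$ satisfy $N(\alpha)=O(n^2)$, and for infinitely many $n$ some run
satisfies $N(\alpha)\geq(n^2-1)/8$.
\end{proposition}
{\bf Proof.} We have $l(2^{-r})=\max\{r,1\}$ and $\delta_{l(2^{-r})}<2^{-r}K$, so the
construction of Lemma \ref{lm:4.2} applies. We take $W$ from Lemma \ref{lm:4.1} with
$H=3K$.

Fix $l\geq2$ and put $t=2^{-l}$. After stage $l-1$ that construction has $2^l$ vertices,
each of weight $t$ and of depth at most $2K$. Add $2^l$ vertices of depths $2K+sKt$,
$s=1,\ldots,2^l$. At stage $l$, take the weights one at a time, move each through all the
added vertices in order, and discard it. Each move has a gap of at least $Kt>\delta_l$,
and $t\geq\varepsilon_l$. Hence it is admissible and transfers the whole weight.
Lemma \ref{lm:4.1} gives a problem with $n=2^{l+1}+1$. The first half of the weights takes
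$2^{l-1}(2^l+1)=(n^2-1)/8$ variations, during which the error is at least one.

Conversely, by (\ref{eq:4.1}), any run has $\Phi(w^l)\leq\alpha$ once
$2^l\geq(\delta_0+Wn)/\alpha$. By Proposition \ref{pro:3.1}, the first $l$ stages contain
$O(4^l)$ variations. \QED

\section{Uniform convergence in the exact minimization case}\label{s5}

Under rule (E) a weight of any size can be created, at the cost of a decrease of order
$\delta_l^2$. To freeze a fixed share of the total weight at stage $l$, one needs about
$1/\varepsilon_l$ vertices. The criterion says that the total cost of creating them must
be infinite.

\begin{theorem}\label{thm:5.1}
(PVM) with rule (E) converges uniformly if and only if
\begin{equation}\label{eq:5.1}
\sum_{l=1}^{\infty}\delta_l^2
\left(\frac1{\varepsilon_l}-\frac1{\varepsilon_{l-1}}\right)=\infty .
\end{equation}
\end{theorem}
{\bf Proof.} {\em Sufficiency.} Fix $C,W,\alpha>0$ and choose $p\geq1$ with
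$\delta_p\leq\alpha$ and $\varepsilon_p\leq\alpha/(2W)$. Consider a run in
${\cal P}(C,W)$ with $\Phi(w^q)\geq2\alpha$ for some $q\geq p$. Let $s_l$ be the number of
variations at stage $l$ that increase $|I_+(u)|$. For $p\leq l\leq q$, inequality
(\ref{eq:4.1}) gives
$$
s_1+\cdots+s_l\geq|I_+(v^l)|-1\geq\frac{\alpha}{W\varepsilon_l}-1
\geq\frac{\alpha}{2W}\sum_{k=p}^{l}
\left(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\right).
$$
Since $\{\delta_l^2\}$ is non-increasing, summation by parts and Lemma \ref{lm:2.2} yield
$$
\frac{\alpha}{2W}\sum_{l=p}^{q}\delta_l^2
\left(\frac1{\varepsilon_l}-\frac1{\varepsilon_{l-1}}\right)
\leq\sum_{l=1}^{q}s_l\delta_l^2\leq2C\Phi(w^0)\leq2CW .
$$
Under (\ref{eq:5.1}) this bounds $q$ independently of the problem and the run. Hence
${\cal E}_l(C,W)\leq2\alpha$ for large $l$.

{\em Necessity.} Let the series converge. Since $l(1/t)=l$ for
$1/\varepsilon_{l-1}<t\leq1/\varepsilon_l$, its sum equals
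\begin{equation}\label{eq:5.2}
\int_{1/\varepsilon_0}^{\infty}\delta_{l(1/t)}^2\,dt .
\end{equation}
The integrand is non-increasing. Therefore the numbers $a_r=\delta_{l(2^{-r})}$ satisfy
$\sum_r2^ra_r^2<\infty$; in particular, $a_r=O(2^{-r/2})$. Let $b_r$ be the least
multiple of $2^{-r}$ with $b_r\geq a_r$. As $b_r\leq a_r+2^{-r}$, both $\sum_rb_r$ and
$\sum_r2^rb_r^2$ converge. Choose $r_0$ with $\sum_{r\geq r_0}b_r\leq1/8$ and set
$$
C=\max\{1,2^{r_0}\delta_1\},\qquad \sigma_r=2^{r+2}Cb_r^2,\qquad
H=16\sum_{r\geq r_0}\sigma_r .
$$
By Lemma \ref{lm:4.1}, it suffices to construct scenarios of depth $H$ with any number of
stages in which at most half of the weight is discarded.

We start at a vertex of depth zero and proceed in rounds $r=0,1,\ldots$. All the positive
weights will equal $2^{-r}$ before round $r$ and $2^{-r-1}$ after it. Round $r$ is made at
stage $l(2^{-r})$. It will use only sources of weight at least $2^{-r}$ and gaps at least
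$a_r$, so its operations are admissible. By the end of stage $l$, all the rounds with
$2^{-r}\geq\varepsilon_l$ have been made, and all the weights are below $\varepsilon_l$,
as required.

If $r<r_0$, we pair each vertex with a new vertex of depth zero. The gap is
$2^{-r-1}C\geq\delta_1$, and rule (E) moves exactly half of the weight.

Let $r\geq r_0$, and write $\eta=2^{-r-1}$, $b=b_r$, $\sigma=\sigma_r=2Cb^2/\eta$.
Between the operations described below, each positive weight is $\eta$, $2\eta$ or $b$.
Call a vertex {\em large} if its weight is $2\eta$ or $b$. Since $b$ is a multiple of
$2\eta$, any family of large vertices of total weight at least $2b$ contains a subfamily
of total weight exactly $2b$, which we call a {\em batch}.

A batch whose depths are at most $y$ is processed as follows. First we move all its
weights to one new vertex of depth $y+2Cb$. By (\ref{eq:4.3}), each gap is at least
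$Cb\geq a_r$. Each source has weight at most $b$, so it is emptied.
Next we make $b/\eta$ variations along a chain of new vertices. If the last vertex has
weight $t\in[b+\eta,2b]$, we prescribe the gap $C(t-\eta)\geq Cb$. Rule (E) then leaves
the weight $\eta$ behind, and by (\ref{eq:4.4}) the depth grows by
$C(t/2-\eta)\in[0,Cb]$. The result is $b/\eta$ vertices of weight $\eta$ and one large
vertex of weight $b$. Their depths lie in $(y,y+\sigma]$, because
$2Cb+Cb^2/\eta\leq\sigma$.

The round consists of passes $s=0,\ldots,M-1$, where $M=\lfloor H/\sigma\rfloor$.
In pass $s$ we process batches with $y=s\sigma$ as long as the large vertices of depth at
most $s\sigma$ have total weight at least $2b$. Those of them that remain are said to be
{\em left over} in this pass. After the last pass we discard the weights of all the large
vertices. The round is finite, all the depths lie in $[0,H]$, and all the remaining
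positive weights equal $\eta$.

It remains to bound the total discarded weight $u_0$. We count it as lying at depth $H$
and consider the mean depth
$$
\Psi=Hu_0+\sum_{i\neq0}h_iu_i ,
$$
which is zero before round $r_0$. Let $J$ be the set of vertices that enter a batch or
are discarded in round $r$. For $i\in J$, let $t_i$ be the weight of $i$ at that moment,
and let $k_i$ be the number of passes in which $i$ was left over.

Suppose that $i$ is emptied in pass $s$, where $s=M$ stands for discarding. Its weight
goes to depths at most $(s+1)\sigma$. A vertex created in pass $s'$ is deeper than
$s'\sigma$, so $i$ was present and left over in each pass $s'$ with
$\lceil h_i/\sigma\rceil\leq s'<s$. Hence $k_i\geq s-h_i/\sigma-1$, that is,
$$
(s+1)\sigma-h_i\leq(k_i+2)\sigma .
$$
The weight left over in one pass is less than $2b$, so $\sum_{i\in J}t_ik_i\leq2bM$.
Half of the weight of each batch is placed at vertices of weight $\eta$, which are not
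used again in this round. These weights and the discarded ones total at most one, so
$\sum_{i\in J}t_i\leq2$. Therefore round $r$ increases $\Psi$ by at most
$$
\sum_{i\in J}t_i(k_i+2)\sigma\leq2b_rH+4\sigma_r .
$$
Summing over $r\geq r_0$, we obtain $Hu_0\leq\Psi\leq H/4+H/4$. Thus $u_0\leq1/2$ after
any number of rounds. \QED

As an example, take $\varepsilon_l=\delta_l^{\,p}$ with $p>0$. If $p<2$, the integrand in
(\ref{eq:5.2}) is at most $t^{-2/p}$, and the series converges. If $p\geq2$, its terms are
at least $1-\varepsilon_l/\varepsilon_{l-1}$, and it diverges because $\varepsilon_l\to0$.
In view of Theorem \ref{thm:4.1}, for $1<p<2$ the method converges uniformly with the
Armijo rule, but not with exact minimization.

\section{Implementation issues}\label{s6}

With rule (A), no knowledge of $C$ is needed. By Proposition \ref{pro:3.1}, one can simply
replace the test $u_i\geq\varepsilon_l$ with $u_i>0$, and Theorem \ref{thm:3.1} then holds
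for any $p\geq1$ with $\kappa\delta_p\leq1$. Lemma \ref{lm:2.1} also bounds the number of
trial steps in iteration $k$ by $1+\log_{1/\theta}(1/\omega_k)$. If the starting point is
not a vertex, the lemma remains true with the least positive starting weight in place of
$1$ in the definition of $\omega_k$.

Take $\beta=\theta=1/2$, as in the experiments of \cite{Kon17}, and $C=LB^2$. Then
$\kappa=1/(2C)$, and parts (ii) and (iii) of Theorem \ref{thm:3.2} become
$$
\Phi(x^k)\leq\frac{4C}{k},\qquad
\Phi(x^{k+1})\leq\left(1-\min\left\{\frac12,\frac{\mu}{2C}\right\}\right)\Phi(x^k).
$$
For $\alpha\leq2C$, part (i) gives a point with $G(u)\leq\alpha$ and at most $2C/\alpha$
positive weights, even if $f$ is not convex. This is optimal up to a factor of four, as
the standard example from \cite{Jag13} shows. Namely, for (\ref{eq:4.2}) with zero
depths, a vector with $s<n$ positive weights has $G(u)\geq C/(2s)$ and
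$\Phi(u)\geq C(1/s-1/n)/4$. The last inequality shows that the order $C/\alpha$ of the
number of variations is optimal as well.

We now turn to the earlier results. The analysis of the pairwise Frank--Wolfe method by
Lacoste-Julien and Jaggi \cite{LJ15} guarantees no quantitative progress at swap steps,
which move the whole source weight to a vertex of zero weight. It counts only one
iteration in $3n!+1$. The same count is used for backtracking on the Lipschitz constant in
\cite{PNAJ20} and for auto-conditioned steps in \cite[Lemma 7]{GSH26}. Rule (A) is itself
standard, see \cite[Section 4]{BRZ21}, but its effect on swap steps seems to have been
overlooked. Theorem \ref{thm:3.2} relies on this rule and makes no claim about the
step-size rules of those papers.

Other works avoid swap steps by changing the method. Several steps are chained with one
gradient in \cite{RZ23}, and the number of consecutive swaps is limited in \cite{PRSV26}.
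The blended method of \cite{TTP21} combines ordinary conditional gradient steps with
pairwise steps inside the support. Its estimates are $4C/k$ and
$\Phi(x^0)\exp(-k\min\{1/4,\mu/(8C)\})$. For the unmodified directions we obtain the same
first estimate and a linear rate with an exponent up to four times larger, valid at each
step. Besides, the proofs of parts (i) and (ii) of Theorem \ref{thm:3.2} do not use the
finiteness of $I$. They apply to the closed convex hull of any compact set of atoms in a
Hilbert space, the kind of problem that motivated \cite{TTP21}.

The closest precedent for Lemma \ref{lm:2.1} is due to Garber and Meshi \cite{GM16}. For a
class of $0/1$ polytopes, they exclude small coordinates by rounding the steps to powers
of two. A version with a gap threshold is given in \cite{BPZ17}. The count by stages in
Theorem \ref{thm:3.1} follows \cite{Kon17} and \cite{BPZ17}.

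Finally, our negative results use the freedom of (PVM) to take any admissible pair, and
the dimension of the examples grows with $l$. They agree with the convergence for each
fixed problem proved in \cite{Kon17}. A particular selection rule may admit weaker
conditions on the tolerances.

\section{Conclusions}

We found necessary and sufficient conditions on the tolerances under which the method of
pairwise variations converges independently of the number of vertices. The Armijo rule
keeps the weights away from zero by itself. With this rule the weight tolerance is
superfluous when it is small, and it can make the complexity quadratic in the number of
vertices when it is large. Exact minimization lacks this property and leads to the series
condition (\ref{eq:5.1}). The same property of the Armijo rule frees the rates of the
pairwise Frank--Wolfe method from the factorial factor.

\begin{thebibliography}{99}

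\bibitem{BRZ21} I.M. Bomze, F. Rinaldi, D. Zeffiro, Frank--Wolfe and friends: a journey
into projection-free first-order optimization methods, arXiv:2106.10261.

\bibitem{BPZ17} G. Braun, S. Pokutta, D. Zink, Lazifying conditional gradient algorithms,
arXiv:1610.05120.

\bibitem{FW56} M. Frank, P. Wolfe, An algorithm for quadratic programming,
Naval Res. Logist. Quart. 3 (1956), 95--110.

\bibitem{GM16} D. Garber, O. Meshi, Linear-memory and decomposition-invariant linearly
convergent conditional gradient algorithm for structured polytopes, arXiv:1605.06492.

\bibitem{GSH26} K.-H. Giang-Tran, S. Shafiee, N. Ho-Nguyen, Auto-conditioned Frank--Wolfe
algorithms, arXiv:2605.15512.

\bibitem{Jag13} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex
optimization, Proc. 30th Int. Conf. on Machine Learning (2013), 427--435.

\bibitem{Kon17} I.V. Konnov, The method of pairwise variations with tolerances for
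linearly constrained optimization problems, arXiv:1701.02874.

\bibitem{LJ15} S. Lacoste-Julien, M. Jaggi, On the global linear convergence of
Frank--Wolfe optimization variants, arXiv:1511.05932.

\bibitem{PRSV26} A. Palmieri, F. Rinaldi, S. Salzo, S. Venturini, Iteration complexity of
inexact projection-free methods for bilevel optimization, arXiv:2602.23076.

\bibitem{PNAJ20} F. Pedregosa, G. Negiar, A. Askari, M. Jaggi, Linearly convergent
Frank--Wolfe with backtracking line-search, arXiv:1806.05123.

\bibitem{RZ23} F. Rinaldi, D. Zeffiro, Avoiding bad steps in Frank--Wolfe variants,
Comput. Optim. Appl. 84 (2023), 225--264.

\bibitem{TTP21} K. Tsuji, K. Tanaka, S. Pokutta, Sparser kernel herding with pairwise
conditional gradients without swap steps, arXiv:2110.12650.

\end{thebibliography}

\end{document}
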